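# Optimal Probabilistic Answer Set Programming on Bounded Treewidth: Unconditional Bounds for Knowledge Compilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Probabilistic Answer Set Programming evaluates a query on the optimal answer sets of a random world. We determine, with no complexity assumption, the worst-case size of a DNNF circuit for the selections that bravely entail an atom. Programs have size $n$, treewidth $k$, and unary weights on one priority level; factors depending only on $k$ are ignored. For ground aggregate-free head-cycle-free programs, the size is $n^{2^{\Theta(k\log k)}}$. For guess-and-check programs over any fixed finite library of hard and weak constraints that contains equality and constants, it is $n^{O(1)}$, $n^{\Theta(k)}$ or $n^{2^{\Theta(k)}}$. The class is determined by the cost functions that the library can both minimize and maximize, and it does not follow the boundary between polynomial and NP-hard optimization. If the library permits weights on every atom, the circuits can be made deterministic. Exact inference and most probable explanation are computable within the same bounds. Matching time lower bounds for inference and brave explanation hold under a weak form of CNF-SETH.

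**Keywords:** Probabilistic Answer Set Programming, Weak Constraints, Knowledge Compilation, Treewidth, Valued Constraints

## 1 Introduction

Answer Set Programming (ASP) describes solutions by rules and ranks them by weak constraints. Azzolini, Mazzotta, Ricca and Riguzzi (2026) combine both with probabilistic facts in *optimal Probabilistic ASP* (optimal PASP). They study inference and most probable explanation (MPE), and prove that inference is $\mathsf{PP}^{\mathsf{NP}}$-complete, as it is without weak constraints. Their most scalable inference method uses knowledge compilation, and compilation is the step at which it eventually fails.

This leaves open what weak constraints cost on the instances that compilation is designed for, namely those of small treewidth. We study the *lineage* of a query, the Boolean function that tells which selections of probabilistic facts entail it. Without weak constraints, lineages have linear-size circuits at every fixed treewidth. With unary weights they still have polynomial-size circuits, but we show that the degree must grow as $2^{\Theta(k\log k)}$.

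Our main result identifies exactly which constraints make the degree grow. It covers every finite library of hard and weak constraints, on any finite domain with equality and constants. Call a cost function *reversible* if the library expresses both it and its negative.

- If the range of each reversible function has the same width whichever value one variable is given, the degree is bounded.
- Otherwise, if all reversible functions are sums of unary functions, the degree is $\Theta(k)$. For this test the hard parts of constraints may also be used on their own.
- In all other cases the degree is $2^{\Theta(k)}$.

The second case is the least expected. A separator carries exponentially many optimal costs, yet $O(k)$ numbers suffice, even for some libraries whose worlds are NP-hard to solve. This follows from a separation theorem that characterizes the libraries whose optima can be certified by prices on single variables. When weights are permitted on every atom, we also make the prices unique and locally checkable, which gives deterministic circuits.

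Section 2 collects the background. Section 3 defines the classes and proves the separation theorem, and Section 4 illustrates them. Section 5 proves the circuit bounds, and Section 6 derives the algorithms. Section 7 discusses related work, and Section 8 concludes.

## 2 Background

### 2.1 Optimal Probabilistic Answer Set Programming

An optimal PASP consists of a head-cycle-free (HCF) program, independent probabilistic facts, and weak constraints. A *selection* $\sigma$ is a set of probabilistic facts, and adding it to the program gives a *world*. As usual, programs are *coherent*: every world has an answer set.

The *brave* (*cautious*) *lineage* of a literal is true at $\sigma$ if the literal holds in some (every) optimal answer set of that world. The upper and lower probabilities of the literal are the probabilities of these two lineages. Brave and cautious MPE ask for their most probable models.

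Throughout, programs are ground and aggregate-free. Weak constraints have distinct tuples, one common level, and integer weights. The size $n$ counts weights in unary and probabilities in binary. Binary weights would let a single choice encode the counting of knapsack solutions.

Treewidth refers to the primal graph, which joins atoms that share a rule or weak constraint. The notation $O_k$ hides factors that depend on $k$. All hidden constants may depend on the fixed library.

### 2.2 Knowledge Compilation

A DNNF is a circuit of $\wedge$ and $\vee$ gates over literals in which the inputs of each $\wedge$ share no variable. It is *deterministic* (a d-DNNF) if the inputs of each $\vee$ are mutually exclusive. We use two known facts.

**(K1)** A most probable model of a DNNF, and the probability of a d-DNNF, are computable in polynomial time (Kimmig et al. 2017).

**(K2)** The models of a DNNF of size $S$ are a union of $O(S)$ *balanced rectangles* (Bova et al. 2016). These are products of sets of assignments to two complementary sets of variables, each containing at least a third of all variables.

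### 2.3 Valued Constraints

A *cost function* on a finite set $D$ is a map $f:D^r\to\mathbb Q\cup\{\infty\}$. Relations are read as $\{0,\infty\}$-valued functions. We write $\operatorname{dom}f$ for the tuples of finite cost, and $\operatorname{opt}f$ for those of minimum finite cost. An *instance* is a positively weighted sum of cost functions applied to variables.

For a set $\Delta$ of cost functions, $\langle\Delta\rangle$ is the closure of $\Delta$ and equality under forming instances, minimizing over variables, adding rational constants, and taking $\operatorname{opt}$. Put $\Delta^\circ=\Delta\cup\{\operatorname{dom}f:f\in\Delta\}$. Then $\langle\Delta^\circ\rangle$ is also closed under $\operatorname{dom}$.

A *fractional polymorphism* of $\Delta$ is a distribution on operations $o:D^m\to D$, applied coordinatewise, such that
$$\mathbb E\,f(o(x^1,\dots,x^m))\le\tfrac1m\textstyle\sum_jf(x^j)$$
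for all $f\in\Delta$ and all tuples $x^j$. The inequality then holds throughout $\langle\Delta^\circ\rangle$. The distribution is *cyclic* if $m\ge2$ and its operations are invariant under cyclic shifts of their arguments.

The operations in the supports of all fractional polymorphisms form a clone $\mathrm{Pol}^+(\Delta)$. We call $\Delta$ a *core* if the unary members of this clone are bijections. For finite $\Delta$, the following results are known.

**(A1)** Unary members of $\mathrm{Pol}^+(\Delta)$ map optimal solutions to optimal solutions. In a core they preserve all functions of $\Delta$. Moreover, for a core and each $m$, the set $\langle\Delta^\circ\rangle$ contains a function $\varrho_m$ whose argument is the table of an $m$-ary operation. It is finite exactly on the operations that preserve all domains, and minimal exactly on those in $\mathrm{Pol}^+(\Delta)$ (Kozik and Ochremiak 2015, arXiv version, Lemma 15 and Propositions 16 and 18).

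**(A2)** Suppose that $\Delta$ contains the constants $\{a\}$ and has no cyclic fractional polymorphism. Then there are disjoint nonempty sets $B_0,B_1$ such that every member of $\mathrm{Pol}^+(\Delta)$ preserves $B_0\cup B_1$ and acts on the two classes as a projection (Kolmogorov et al. 2017, Lemma 13, with Taylor 1977 and Bulatov and Jeavons 2001).

**(A3)** The *basic LP relaxation* chooses a distribution on the domain of each constraint, requires equal marginals on each variable, and minimizes the expected cost. Suppose that $\Delta$ has a cyclic fractional polymorphism. Then the relaxation is exact on every instance in which each variable takes each value in some feasible solution (Kolmogorov et al. 2017, Theorem 22).

## 3 Programs over a Library

**Definition 1.** A *library* is a finite set $\Gamma$ of cost functions on $D$, with values in $\mathbb N\cup\{\infty\}$, that contains equality and all constants. A *term* is an expression $w\cdot\gamma(v_1,\dots,v_r)$, where $\gamma\in\Gamma$ and $w$ is a positive integer. It may be *guarded* by a literal $g$ over a probabilistic fact. A $\Gamma$*-program* is a set of terms, encoded as follows.

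```
val(v,a1) ; ... ; val(v,ad).                     % each variable v
:- g, val(v1,x1), ..., val(vr,xr).               % if γ(x) = ∞
:~ g, val(v1,x1), ..., val(vr,xr). [w*γ(x), id]  % otherwise
```

We measure its treewidth after contracting the atoms of each variable to one vertex. A library is *conservative* if it contains all unary $\{0,1\}$-valued functions, so that every atom can carry a weight.

Let $I_\sigma$ be the sum of the terms that are active in $\sigma$, meaning unguarded or with a true guard. Queries are literals over the atoms $val(z,a)$ of a variable $z$. For a cost function $f$, put
$$\mu_f(a)=\min\{f(x):x_z=a\},\qquad T(f)=\operatorname{opt}\mu_f.$$
The set $T(\sigma)=T(I_\sigma)$ determines both lineages of every query at $\sigma$.

A function is *separable* if, on its domain, it equals a constant plus a sum of unary functions. A function $\ell\in\langle\Delta\rangle$ is *reversible in* $\langle\Delta\rangle$ if $-\ell$, with the same domain, also belongs to $\langle\Delta\rangle$. The *spread* of $\ell$ at $z=a$ is its maximum minus its minimum on $\{x\in\operatorname{dom}\ell:x_z=a\}$.

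**Definition 2.** A library $\Gamma$ is

- *flat* if, for every $\ell$ reversible in $\langle\Gamma\rangle$ and every variable $z$ of $\ell$, all feasible values of $z$ have the same spread;
- *convex* if every function reversible in $\langle\Gamma^\circ\rangle$ is separable.

**Definition 3.** Consider a rooted tree whose nodes $t$ carry functions $\varphi_t\in\langle\Gamma^\circ\rangle$ with a common nonempty domain $R\subseteq D^V$. Each non-root node also has a set $X_t\subseteq V$. Let OPT be the minimum of $\sum_t\varphi_t(x^t)$ over tuples $x^t\in R$, where each $x^t$ agrees on $X_t$ with the tuple of its parent.

The library *admits prices* if, for every such tree, there are separable functions $h_t$ of the variables $X_t$, with $h_{\rm root}=\mathrm{OPT}$, such that at every node
$$h_t\le\varphi_t+\textstyle\sum_{t'\text{ child of }t}h_{t'}\quad\text{on }R.\tag{1}$$

A library without prices can simulate every Boolean cost function, in the following sense.

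**Lemma 1.** *Suppose that $\Gamma$ does not admit prices. Then there are a relation $R\in\langle\Gamma^\circ\rangle$, a set $A\subseteq R$, disjoint nonempty sets $B_0,B_1\subseteq A$, a coordinate $i$, and a distribution $\omega$ on maps $e:R\to A$, with these properties.*

1. *Each $e$ fixes $A$ pointwise, and $e(x)_i$ depends only on $x_i$.*
2. *No tuple of $B_0$ agrees with a tuple of $B_1$ at coordinate $i$.*
3. *For each Boolean cost function $\beta$ of arity $s$, the set $\langle\Gamma^\circ\rangle$ contains a function $\hat\beta$ on $R^s$ with $\mathbb E_e\,\hat\beta(e(x^1),\dots,e(x^s))\le\hat\beta(x^1,\dots,x^s)$. Within $A^s$, it equals $\beta(b)$ on $B_{b_1}\times\dots\times B_{b_s}$ and is infinite elsewhere.*

*Proof.* Take a tree without prices, and use its relation $R$ as a new domain. Let $\Delta$ consist of the $\varphi_t$, now unary and finite-valued, and the relations $E_v=\{(x,y):x_v=y_v\}$. The tree is an instance of $\Delta$ in which every constant assignment is feasible.

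The basic LP relaxation of this instance chooses one distribution on $R$ per node. It requires a node $t$ and its parent to have equal $v$-marginals for each $v\in X_t$. Its dual maximizes $\sum_t\min_R(\varphi_t-h_t+\sum_{t'}h_{t'})$ over separable $h_t$, with $h_{\rm root}=0$. If this value were OPT, shifting the $h_t$ by constants would give (1). By (A3), $\Delta$ therefore has no cyclic fractional polymorphism.

*(Core.)* Choose a minimal $A\subseteq R$ such that every instance of $\Delta$ has an optimal solution within $A$. By (A1), the restriction $\Delta_A$ is a core.

Consider instances with variable set $R$, all the constraints $E_v$ that the identity satisfies, and arbitrary nonnegative weights on the unary terms. Each has a solution within $A$ that is at least as good as the identity. The minimax theorem gives a unary fractional polymorphism $\omega$ supported on maps into $A$.

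By (A1), each of these maps restricts to an automorphism of $\Delta_A$. After composing it with the inverse automorphism, we may assume that it fixes $A$. Since it preserves every $E_v$, property 1 holds for all coordinates.

*(Two classes.)* Let $\Delta'$ be $\Delta_A$ with all constants added. It has no cyclic fractional polymorphism, because precomposing one with $\omega$ would give one for $\Delta$. Take $B_0,B_1$ from (A2), and put $B=B_0\cup B_1$.

Every Boolean relation, read on these classes, is preserved by $\mathrm{Pol}^+(\Delta')$. A preserved relation with $m$ tuples is a projection of $\operatorname{opt}\varrho_m$. So all these *class relations* belong to $\langle\Delta'\rangle$.

Suppose that the tuples of $B$ with a given value at some coordinate meet both classes without exhausting $B$. Then replace $B$ by this subset. It is definable from some $E_v$ and a constant, so the class relations remain available. When no such step applies, any coordinate on which $B$ is not constant satisfies property 2.

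*(Costs.)* Let $\varrho_1$ be the function of (A1) for $\Delta_A$, without constants. It is finite on constant maps, and minimal only on bijections, including the identity. For $y\in B$, let $u(y)$ be the minimum of $\varrho_1(e)$ subject to the following class relation:

- if $y\in B_0$, then $e(B_0)\subseteq B_0$ and $e(B_1)\subseteq B_1$;
- if $y\in B_1$, then $e(B)\subseteq B_0$.

On $B_0$, the function $u$ equals $\min\varrho_1$. On $B_1$ it is a finite, strictly larger constant, because constant maps into $B_0$ are allowed and bijections are not. After shifting and scaling, $u$ is the indicator of $B_1$. Together with the class relations, it expresses every Boolean cost function on the classes.

*(Return to $\Gamma$.)* Perform the same derivations over $R$, starting from $\Delta$ and the constants in $A$. Every intermediate function has the fractional polymorphism $\omega$. Hence minimization and $\operatorname{opt}$ commute with restriction to $A$. Finally, a variable over $R$ is a tuple of variables over $D$ constrained by $R$, so the resulting functions lie in $\langle\Gamma^\circ\rangle$. This proves property 3. ∎

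**Theorem 1 (Separation).** *A library is convex if and only if it admits prices.*

*Proof.* Suppose that it admits prices, and let $\ell$ be reversible. Apply (1) to a root carrying $-\ell$ and one child carrying $\ell$, with all variables shared. Here $\mathrm{OPT}=0$, so $h\le\ell\le h$ for a separable $h$.

Otherwise, apply Lemma 1 to $\beta(b,b')=bb'$ and $\beta'=1-\beta$. The relation $\operatorname{opt}(\hat\beta+\hat\beta')$ contains $(B_0\cup B_1)^2$, and the restriction of $\hat\beta$ to it is reversible. For $x\in B_0$ and $y\in B_1$,
$$\hat\beta(x,x)+\hat\beta(y,y)=1\ne0=\hat\beta(x,y)+\hat\beta(y,x).$$
So this restriction is not separable. ∎

## 4 Modeling Examples

Equality and constants are implicit in each library.

**Least-Cost Derivations.** Take Horn constraints and a cost for setting a variable to true. All expressible functions satisfy $f(x\wedge y)\le(f(x)+f(y))/2$. Reversible ones satisfy this with equality, and are therefore constant. The library is flat. So is any library that contains only hard constraints.

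**Project Selection.** Take implications between projects, and costs on either truth value. All expressible functions are submodular. Reversible ones are modular on a sublattice of the Boolean cube, and hence separable. The library is convex. It is not flat, because the function $y$ on $\{(z,y):y\le z\}$ has spreads $0$ and $1$.

**Conflicting Projects.** Add the penalty $xy$ for choosing two conflicting projects. Since $-xy=\min\{-w:w\le x,\ w\le y\}$, this penalty is reversible. The library is not convex.

**An NP-hard Convex Library.** On $D=\{0,1\}^2$, take ternary clauses on the first components and project selection on the second. Every expressible function is a relation on the first components plus a submodular function on the second. The library is convex and not flat, although its optimization problem is NP-hard.

## 5 Computational Complexity Study

Table 1 summarizes the results. We prove the lower bounds first.

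| Programs | Degree of the worst-case DNNF size | Lower bound | Upper bound |
|---|---|---|---|
| Flat library | $O(1)$ | | Theorem 6 |
| Convex library, not flat | $\Theta(k)$ | Theorem 2 | Theorems 7, 8 |
| Non-convex library | $2^{\Theta(k)}$ | Theorem 3 | Theorem 5 |
| All HCF programs | $2^{\Theta(k\log k)}$ | Theorem 4 | Theorem 5 |

*Table 1. Brave lineages at treewidth $k$, with unary weights on one level.*

### 5.1 Lower Bounds

The circuit bounds need no hypothesis. For running times we use the following one.

**(H)** For some $\eta>0$, satisfiability of CNF formulas with $\nu$ variables, size $S$ and unbounded clause length cannot be decided in time $2^{\eta\nu}S^{O(1)}$.

This follows from CNF-SETH, which asserts it for every $\eta<1$. We avoid the Exponential Time Hypothesis because refutations of it have been announced; see Greilhuber et al. (2026).

A class of programs is *$d(k)$-hard* if there is $c>0$ such that, for all large $k$:

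1. infinitely many of its programs of treewidth at most $k$ have an atom whose brave lineage has no DNNF of size $n^{cd(k)}$;
2. under (H), neither upper probabilities nor brave MPE are computable at treewidth $k$ in time $O(n^{cd(k)})$.

The second statement extends to lower probabilities by negating the query.

An *$m$-system* is a set of integer linear equations $c(\sigma)=0$ over $0/1$-valued facts. It has $m$ *global* equations and any number of *local* equations with pairwise disjoint supports. Its size $L$ is the number of facts plus the sum of the absolute values of all coefficients and constants.

A coherent program *tests* the system if it has a set of $O(1)$ atoms such that $\sigma$ is a solution exactly when one of them is bravely entailed. All facts have probability $1/2$.

**Lemma 2.** *Let $m(k)\to\infty$. Suppose that a class contains tests of treewidth at most $k$ for all $m(k)$-systems, constructible in time $O_k(L^b)$ with $b$ independent of $k$. Then the class is $m(k)$-hard.*

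*Proof.* Write $m=m(k)$.

*(Circuits.)* Take the vectors $(1,j,\dots,j^{m-1})$ for $j=1,\dots,6m$. Any $m$ of them are linearly independent. Attach each vector to $\nu$ facts, and require the selected vectors to sum to their most likely total. By Chebyshev's inequality, half of the probability lies in a box of side $O_m(\sqrt\nu)$. So the solutions have probability $\Omega_m(\nu^{-m/2})$.

Each side of a balanced partition has at least $2m\nu$ facts. It therefore has at least $\nu/6$ copies of each of some $m$ vectors. Given its other facts, its sum determines these $m$ binomial counts. Thus any particular sum has probability $O_m(\nu^{-m/2})$.

A rectangle of solutions has a constant sum on each side, so it has probability $O_m(\nu^{-m})$. By (K2), a DNNF for the solutions has size $\Omega_m(\nu^{m/2})$. The solutions are the union of $O(1)$ brave lineages of a program of size $O_m(\nu^b)$. This proves the first statement.

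*(Time.)* Split the $\nu$ variables of a CNF formula evenly into $m'=\lfloor m/3\rfloor$ blocks, and read assignments $\alpha$ of a block as integers. Introduce two kinds of facts:

- $(j,i,\alpha)$, whenever the assignment $\alpha$ of block $i$ satisfies clause $j$;
- $[i,\alpha,t]$, for every assignment $\alpha$ of block $i$ and every $t$ from $0$ to the number of clauses.

Local equations select exactly one fact of the first kind per clause, and one of the second kind per block. For each $i$ and $r\in\{0,1,2\}$, a global equation states that
$$\textstyle\sum_{(j,i,\alpha)\in\sigma}\alpha^r=\sum_{[i,\alpha,t]\in\sigma}t\,\alpha^r.$$
If $[i,\alpha_0,t]$ is selected, these equations give $\sum_{(j,i,\alpha)\in\sigma}(\alpha-\alpha_0)^2=0$. So the system is solvable exactly when the formula is satisfiable.

The system has size $O_m(8^{\nu/m'}S^{O(1)})$. An $O(n^d)$ algorithm for either task therefore decides satisfiability in time $2^{3bd\nu/m'}S^{O(1)}$. Under (H), $d=\Omega(m)$. ∎

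**Lemma 3.** *Fix a finite set $\Gamma'\subseteq\langle\Gamma\rangle$. A coherent program with terms from $\Gamma'$ and treewidth $k$ can be converted in polynomial time into a $\Gamma$-program with the same sets $T(\sigma)$ and treewidth at most $\max(k,O(1))$. For $\Gamma'\subseteq\langle\Gamma^\circ\rangle$ the same holds, except that each $T(\sigma)$ may shrink to a nonempty subset.*

*Proof.* Undo the finitely many closure steps, one at a time.

- Replace a minimized sum by its terms, using fresh auxiliary variables and the same guard. This attaches one bag of constant size to a tree decomposition.
- Drop additive constants, and clear denominators by scaling all weights.
- Replace $\operatorname{opt}\gamma$ by $\gamma$, with a weight $O(n)$ large enough to outweigh all other terms. By coherence, this preserves the optimal assignments.

For the last statement, first obtain a $\Gamma^\circ$-program. Then replace each $\operatorname{dom}\gamma$ by $\gamma$ with weight $1$, and multiply the other weights by a large enough factor $O(n)$. This only breaks ties. ∎

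**Theorem 2.** *If $\Gamma$ is not flat, $\Gamma$-programs are $k$-hard.*

*Proof.* Let $\ell(z,y)$ be reversible, with spreads $w(a)$ at $z=a$ that are not all equal. For each equation $c$, take fresh tuples $y_c,y'_c$. Impose $\operatorname{dom}\ell$ on $(z,y_c)$ and $(z,y'_c)$ by unguarded copies of $\ell+(-\ell)$. Then add the cost
$$c(\sigma)\bigl(\ell(z,y_c)-\ell(z,y'_c)\bigr).$$
This is a sum of positive multiples of $\ell$ and $-\ell$, each unguarded or guarded by one fact.

The least total cost with $z=a$ is $-w(a)\sum_c|c(\sigma)|$. So a value of non-maximal spread is optimal exactly when $\sigma$ solves the system.

A bag needs $z$, the tuples of the global equations, those of one local equation, and one fact. The treewidth is thus $O(m)$. Apply Lemmas 3 and 2. ∎

**Theorem 3.** *If $\Gamma$ is not convex, $\Gamma$-programs are $2^k$-hard.*

*Proof.* We first build a Boolean program. Let $2m=2^s$, and identify each address $\alpha\in\{0,1\}^s$ with a pair of a global equation $c$ and a sign $\varepsilon$. Take address bits $a_1,\dots,a_s$, and a bit $z$ that costs $1$ when true.

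For each address $\alpha$ and each summand of $\varepsilon c$, compute a fresh bit $y=z\wedge[a=\alpha]$ by a chain of $s$ gates. If the summand has coefficient $w$, add the cost $2wy$, guarded by its fact if it has one. For each local equation $c$, take bits $y,y'\le z$ and add the cost $2c(\sigma)(y-y')$.

The least cost with $z=0$ is $0$. With $z=1$ it is
$$1-2\max_{c\text{ global}}|c(\sigma)|-2\sum_{c\text{ local}}|c(\sigma)|.$$
So all optimal assignments have $z=0$ if $\sigma$ is a solution, and all have $z=1$ otherwise.

By Theorem 1, we may use Lemma 1. Replace each bit by a tuple over $R$, and each function $\beta$ by $\hat\beta$. Address bits are treated differently: each use of $a_j$ gets a private tuple, whose $i$-th coordinate is set equal to one shared variable over $D$.

By property 2, feasible assignments within $A$ correspond to Boolean assignments of the same cost. By properties 1 and 3, any fixed $e$ in the support of $\omega$ maps optimal assignments to optimal assignments within $A$.

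Put $D_b=\{x_i:x\in R,\ e(x)\in B_b\}$. The sets $D_0$ and $D_1$ are disjoint by properties 1 and 2. All optimal values of $z_i$ lie in $D_0$ if $\sigma$ is a solution, and in $D_1$ otherwise. This survives the tie-breaking in Lemma 3, so the atoms $val(z_i,a)$ with $a\in D_0$ test the system.

Deleting the $s$ shared variables and the tuple $z$ leaves a graph of constant treewidth. The treewidth is therefore $s+O(1)$, and Lemma 2 applies. ∎

**Theorem 4.** *HCF programs are $2^{\Omega(k\log k)}$-hard.*

*Proof.* Let $2m=s!$, and identify the pairs $(c,\varepsilon)$ with the orderings of $\{1,\dots,s\}$. Write $L+\varepsilon c(\sigma)$ as a sum of nonnegative weights, each unguarded or guarded by a literal. List the summands of all pairs as steps $j=1,\dots,J$. Step $j$ has a weight $w_j$, a guard $g_j$ and an ordering. Use the program

```
z ; q.           :~ q. [-L, 0]
y(j) ; ny(j).    :- y(j), q.       :~ y(j), g_j. [-w_j, j]
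acc(v,0).
acc(v,j) :- acc(v,j-1), ny(j).
acc(v,j) :- acc(v,j-1), ok(u).
ok(v) :- acc(v,J).                 :- not ok(v).
```

Here $u$ is the immediate predecessor of $v$ in the ordering of step $j$, and `ok(u)` is omitted if $v$ comes first. Local equations are handled as in Theorem 3.

Each chosen step contributes a Hamiltonian path on $\{1,\dots,s\}$. All atoms $ok(v)$ are derivable exactly when the union of these paths is acyclic. This holds exactly when all chosen steps have the same ordering.

With $z$ true, the steps therefore contribute the least cost $-L-\max_c|c(\sigma)|$. With $q$ true, the cost is $-L$. So $q$ is bravely entailed exactly when $\sigma$ is a solution.

Order the steps by their facts, keeping each local support consecutive. This gives a path decomposition of width $3s+O(1)$. Apply Lemma 2. ∎

### 5.2 Upper Bounds

From a tree decomposition of width $k$, construct a rooted binary tree whose leaves are the terms. We can ensure that at most $k+1$ variables and facts occur both below a node $t$ and elsewhere. Let $X_t$ consist of these boundary variables and $z$.

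The *table* $f_t$ is the sum of the active terms below $t$, minimized over the variables outside $X_t$. It is determined by the tables of the children. Its finite values lie in $\{0,\dots,N\}$, where $N=O(n)$ is the sum of the largest finite costs of all terms.

A *scheme* labels the nodes, subject to tests that each involve one node and its children. At a leaf, the test may read the guard. Every selection must have a valid labeling, and every valid labeling must display $T(\sigma)$ at the root. The scheme is *unambiguous* if the valid labeling is unique. Labelings can be combined componentwise.

Adding the values of the boundary facts to the labels turns a scheme into a tree automaton. Take one $\vee$ gate per node and useful state, and one $\wedge$ gate per transition. With $r$ labels per node, this gives DNNFs of size $O_k(nr^3)$ for both lineages. They are deterministic if the scheme is unambiguous. All tests below take time $O_k(n^{O(1)})$.

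**Theorem 5.** *Lineages of $\Gamma$-programs have d-DNNFs of size $O_k(n^{O(|D|^k)})$. Lineages of HCF programs have d-DNNFs of size $O_k(n^{2^{O(k\log k)}})$.*

*Proof.* Label each node by its table. There are at most $(N+2)^{|D|^{k+2}}$ labels, whatever cost functions are used.

For an HCF program, make the probabilistic facts free choices, and define a fresh atom for the body of each weak constraint. Hecher (2022, Theorem 1 and Corollary 2) constructs a propositional formula of treewidth $O(k\log k)$ whose models project exactly onto the answer sets. Add the costs, shifted to be nonnegative, and fix the chosen facts by guarded constants. The first construction then applies. ∎

**Flat Libraries.** A nonempty set $T\subseteq D$ is *tieable* for $f$ if some unary $u\in\langle\Gamma\rangle$ with domain $T$ makes $\mu_f+u$ a finite constant on $T$. In particular, $T(f)$ is tieable when it is nonempty.

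A *cell* is a rationally convex subset of $\langle\Gamma\rangle$ whose members have a common domain, and in which every segment extends beyond both endpoints.

**Lemma 4.** *Let $\Gamma$ be flat and let $K$ be a cell. If $T$ is tieable for one member of $K$, it is tieable for all. Moreover, $f\mapsto\mu_f(a)-\mu_f(b)$ is then affine on $K$ for $a,b\in T$.*

*Proof.* Let $f_s=f+s\ell$ lie in $K$ for all rational $s$ in an open interval containing $[0,1]$. Let $M(s)$ be the restriction of $\mu_{f_s}$ to $T$, modulo constants. It is piecewise affine, with rational breakpoints.

Suppose first that $u$ ties $T$ at $s$, and put $R=\operatorname{opt}(f_s+u(x_z))$. On $R$, the functions $f_{s\pm\epsilon}+u$ equal a constant plus $\pm\epsilon\ell$. So $\ell|_R$ is reversible. For $a\in T$, the left and right derivatives of $\mu_{f_s}(a)$ are the maximum and minimum of $\ell$ on $\{x\in R:x_z=a\}$. By flatness, their difference does not depend on $a$. Hence $s$ is not a breakpoint of $M$.

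Now let $u$ tie $T$ at $0$. Then $M(s)=M(0)+sd$ on some interval $[-\epsilon,\epsilon]$. For $s>0$, the function
$$(1+s/\epsilon)\,u+(s/\epsilon)\,\mu_{f_{-\epsilon}}$$
belongs to $\langle\Gamma\rangle$, has domain $T$, and equals $-M(0)-sd$ modulo constants. It would tie $T$ at the first breakpoint in $(0,1]$, which we have just excluded. So $M$ is affine on $[0,1]$, and $T$ is tieable at $1$. Since the segment was arbitrary, both claims follow. ∎

**Lemma 5.** *For each finite variable set $X$, the tables on $X$ are covered by a computable finite family of cells. Membership in these cells is decidable by linear programming.*

*Proof.* For each tuple in the domain of a table, fix an optimal extension to the minimized variables. Merge the minimized variables that agree in all these extensions. This removes assignments but keeps the chosen ones, so the table does not change. At most $|D|^{|D|^{|X|}}$ such variables remain. After adding up identical terms, only finitely many sets of terms are possible.

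For a fixed set of terms, group the positive weight vectors according to which extensions of each tuple are optimal. Each group is defined by linear equations and strict inequalities. On it, the table depends linearly on the weights. Its image is therefore a cell. ∎

**Theorem 6.** *If $\Gamma$ is flat, lineages of $\Gamma$-programs have d-DNNFs of size $O_k(n^{O(1)})$.*

*Proof.* Fix $\sigma$, and order the terms from left to right. For each feasible value $a$, let $x^a$ be a feasible assignment with $z=a$ whose vector of term costs is lexicographically least. Let $a_0$ be the first value for which this vector is least overall. Let $S$ be the connected component of $a_0$ in the hypergraph of sets tieable for $I_\sigma$. We claim that
$$T(\sigma)=\operatorname{argmin}_{a\in S}I_\sigma(x^a).\tag{2}$$

Multiplying the active terms by arbitrary positive factors $\lambda$ gives a cell of functions $I^\lambda$. On an open set of rapidly decreasing $\lambda$, each $x^a$ is optimal subject to $z=a$, and $a_0$ is an optimal value. For $a,b\in S$, the identity
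$$\mu_{I^\lambda}(a)-\mu_{I^\lambda}(b)=I^\lambda(x^a)-I^\lambda(x^b)$$
holds on this open set. Both sides are affine by Lemma 4, so it holds for all $\lambda$.

Move along a segment from this open set to $\lambda=\mathbf 1$. Every optimal set encountered is tieable for $I_\sigma$, by Lemma 4. Where the optimal set changes, it contains the sets on either side. Hence $T(\sigma)\subseteq S$, which proves (2).

*(Computing the $x^a$.)* Label $t$ with $\operatorname{dom}f_t$ and with the total preorder that compares its tuples by their least cost vectors below $t$. These data are determined bottom-up, and at the root they give $a_0$. Going top-down and taking the first best extension determines the restrictions of each $x^a$. A further $|D|$ counters add up their costs.

*(Computing $S$.)* The *type* of a table is the first cell of Lemma 5 that contains it. Bottom-up, keep one representative table per type at each node, chosen among the combinations of the children's representatives. Label a node by the representative for the combination of its children's labels. At a leaf, use its own table.

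If $f$ and $f'$ lie in a cell $K$, and $g$ summarizes the rest of the instance, then $f+g$ and $f'+g$ lie in the cell $K+g$. By Lemma 4, replacing tables by representatives one node at a time preserves the tieable sets. These sets can thus be read from the type at the root, using a finite lookup that depends only on $\Gamma$.

The combined labeling is unique, and there are $O_k(N^{|D|})$ labels. ∎

**Convex Libraries.** It suffices to display $m_a=\mu_{I_\sigma}(a)$ for one value $a$, and then to combine $|D|$ labelings. Let $R$ be the set of feasible assignments with $z=a$, and let $R_t$ be its projection to $X_t$.

For an internal node $t$, subscripts $1$ and $2$ refer to its children. The projection $Z_t$ of $R$ to $X_1\cup X_2$ is the join of $R_t$, $\operatorname{dom}f_1$ and $\operatorname{dom}f_2$. So the domains are determined bottom-up and the $R_t$ top-down. We include them in the labels, at a cost of $O_k(1)$. This also detects $m_a=\infty$. From now on $R\ne\emptyset$, and $f_t$ is restricted to $R_t$.

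Let $\tau_t$ be the number of nodes in the subtree of $t$, and put $\delta=1/(2\tau_{\rm root})$. For each relation $R_t$, fix a linear choice of unary coefficients for its separable functions. If $|p|\le N+2$, the coefficients of $p$ are $O_k(N)$. Rounding them down to multiples of $\delta/(k+2)$ gives a *grid price* $p^\downarrow$, with
$$p-\delta<p^\downarrow\le p.$$
There are $O_k(n^{O(k)})$ grid prices.

**Theorem 7.** *If $\Gamma$ is convex, lineages of $\Gamma$-programs have DNNFs of size $O_k(n^{O(k)})$.*

*Proof.* Guess boundary values and partial costs of an assignment in $R$, with total cost $c$. Also guess grid prices, and test that

- $h_t\le f_t$ at each leaf;
- $h_t\le h_1+h_2$ on $Z_t$ at each internal node;
- $h_{\rm root}>c-1$.

These tests imply $c-1<m_a\le c$, so $c=m_a$.

Conversely, apply Theorem 1 on $R$, with $\varphi_t=f_t$ at the leaves and $\varphi_t=0$ elsewhere. The occurrences of each variable are connected through the sets $X_t$, so $\mathrm{OPT}=m_a$. Summing (1) inside and outside the subtree of $t$ gives $-N\le h_t\le N$ on $R_t$.

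Replace $h_t$ by $(h_t-(\tau_t-1)\delta)^\downarrow$. This lowers it by at least $(\tau_t-1)\delta$ and by less than $\tau_t\delta$. Since $\tau_t-1=\tau_1+\tau_2$, all tests pass with $c=m_a$. ∎

**Theorem 8.** *If $\Gamma$ is convex and conservative, lineages of $\Gamma$-programs have d-DNNFs of size $O_k(n^{O(k)})$.*

*Proof.* Put $\epsilon_t=(1+\mathrm{depth}(t))\delta<1$. A label is a grid price $h_t$ together with a set $Y_t\subseteq R_t$. It is *true* if
$$h_t\le f_t\qquad\text{and}\qquad Y_t=\{x:f_t(x)<h_t(x)+\epsilon_t\}.$$
Tables are integral, so a true label reveals that $f_t=\lceil h_t\rceil$ on $Y_t$.

*(Canonical prices.)* Start with $h_{\rm root}=m_a$. Given $h_t\le f_t$, let $\Pi$ be the polyhedron of pairs of separable functions on $R_1$ and $R_2$ such that
$$p_1\le f_1,\qquad p_2\le f_2,\qquad h_t\le p_1+p_2\ \text{ on }Z_t.$$
It is bounded. Since $\Gamma$ is conservative, $-h_t$ is expressible. Apply Theorem 1 on $Z_t$ to a root carrying $-h_t$ and two children carrying $f_1$ and $f_2$. Here $\mathrm{OPT}\ge0$, so $\Pi$ is nonempty.

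Take the lexicographically largest point $(p_1,p_2)$ of $\Pi$, and put $h_j=p_j^\downarrow$. As $p_1\ge h_t-f_2$ and $p_2\ge h_t-f_1$, all prices stay within $[-N-1,N]$.

*(Tests.)* At a leaf, test that the label is true. At the root, test that the price is an integer constant and that $Y_{\rm root}\ne\emptyset$.

At an internal node, define $\Pi'$ like $\Pi$, but replace $p_j\le f_j$ by the requirement that $p_j\le\lceil h_j\rceil$ on $Y_j$. This uses only the labels. Test that:

1. $\Pi'$ has a lexicographically largest point, and it rounds to $(h_1,h_2)$;
2. $Y_t$ is the projection of the tuples of $Z_t$ that restrict into $Y_1$ and $Y_2$ and satisfy $\lceil h_1\rceil+\lceil h_2\rceil<h_t+\epsilon_t$.

*(Soundness and uniqueness.)* Suppose that the children's labels are true, and let $(p_1,p_2)$ be the point in test 1. Then $\Pi\subseteq\Pi'$. Outside $Y_j$ we have $f_j\ge h_j+\epsilon_j>p_j$. So the point lies in $\Pi$, and is its largest point. It follows that $h_t\le f_t$, and that $h_1,h_2$ are the canonical prices for $h_t$.

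Suppose that $f_1+f_2<h_t+\epsilon_t$ at a tuple of $Z_t$. The two nonnegative numbers $f_j-p_j$ then sum to less than $\epsilon_t$. Hence $f_j-h_j<\epsilon_t+\delta=\epsilon_j$, and the tuple restricts into $Y_1$ and $Y_2$. So test 2 computes the true $Y_t$.

By induction, all labels in a valid labeling are true. The root test forces $h_{\rm root}=m_a$. All other labels are then determined top-down.

*(Existence.)* Take the canonical prices with their true sets $Y_t$. The inequalities omitted from $\Pi'$ are strict at the largest point of $\Pi$. If $\Pi'$ had a larger point, a short step towards it would stay in $\Pi$, a contradiction. So test 1 passes, and test 2 passes by the argument above. ∎

### 5.3 The Classification

**Theorem 9.** *Let weights be unary and on one level. Up to factors depending on $k$, the worst-case DNNF size of brave lineages of $\Gamma$-programs of treewidth $k$ is*

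1. *$n^{O(1)}$ if $\Gamma$ is flat;*
2. *$n^{\Theta(k)}$ if $\Gamma$ is convex and not flat;*
3. *$n^{2^{\Theta(k)}}$ if $\Gamma$ is not convex, and then $n^{\Theta(2^k)}$ if $|D|=2$.*

*Exactly one case applies. The same bounds hold for d-DNNFs in cases 1 and 3, and in case 2 if $\Gamma$ is conservative. For ground aggregate-free HCF programs, both sizes are $n^{2^{\Theta(k\log k)}}$.*

*Proof.* Combine Theorems 2–8. Cases 1 and 3 exclude each other because their bounds are incompatible. ∎

## 6 Exact Inference and MPE

**Theorem 10.** *In each case of Theorem 9, upper and lower probabilities and brave and cautious MPE are computable exactly within the stated bound. Under (H), the stated growth of the degree is optimal for inference and brave MPE.*

*Proof.* The lower bounds are Theorems 2–4. The circuits above are constructed within their size bounds, up to a constant factor in the exponent. So (K1) covers every task except inference over convex libraries that are not conservative. For these we reduce distributions of tables by linear algebra.

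*(A short feature vector.)* Identify separable functions on $X=X_t$ with coefficient vectors in $\mathbb R^{|X||D|}$. The hyperplanes $h(x)=c$, for $x\in D^X$ and $c\in\{0,\dots,N\}$, form an arrangement with $O_k(n^{O(k)})$ faces. Compute one point in each face, by inserting the hyperplanes one at a time and using linear programming.

For a table $f$ and a set $R\subseteq D^X$, put $P(f,R)=\{h:h\le f\text{ on }R\}$. This polyhedron is a union of faces. Let the vector $v(f)$ list the constant $1$ and, for each $R$ and each chosen point, whether the point lies in $P(f,R)$. Let $\phi(f)$ be the tensor product of $|D|$ copies of $v(f)$ with the unit vector indexed by $\operatorname{dom}f$. Its dimension is $r=O_k(n^{O(k)})$.

We claim that, for each outside table $g$ and each set $T$, the indicator of $T(f+g)=T$ is linear in $\phi(f)$. Fix $\operatorname{dom}f$, and put $R_a=\{x\in\operatorname{dom}f\cap\operatorname{dom}g:x_z=a\}$. If $R_a\ne\emptyset$, the two-node case of Theorem 1 gives
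$$\mu_{f+g}(a)\ge c\iff P(f,R_a)\cap Q\ne\emptyset,\qquad Q=\{h:h\ge c-g\text{ on }R_a\}.$$

The Euler characteristic is a linear functional that takes the value $1$ on the indicator of every nonempty closed convex set (Barvinok 2002, Theorem I.7.4). Apply it to $\mathbf 1_{P(f,R_a)}\mathbf 1_Q$. This shows that the indicator of $\mu_{f+g}(a)\ge c$ is linear in $v(f)$. Any function of the bounded integers $\mu_{f+g}(a)$ is a linear combination of products of such indicators, with at most one factor per $a$. The claim follows.

*(The algorithm.)* Compute the distribution of $f_t$ bottom-up, separately for each assignment of the boundary facts. The probability factor of a fact is included at the lowest node that has all its occurrences below it.

After each step, use Gaussian elimination to replace the current combination $\sum_f\lambda_f\,f$ by a rational combination of at most $r$ of its tables with the same value of $\sum_f\lambda_f\,\phi(f)$. By the claim, this preserves the final probability of each event $T(\sigma)=T$.

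A node combines $O_k(r^2)$ pairs of tables. The elimination multiplies coefficients by ratios of $0/1$ determinants of order at most $r$. With common denominators, the bit length at a node therefore exceeds the sum of its children's by $O_k(r^{O(1)})$, plus the lengths of the new probabilities. The total time is $O_k(n^{O(k)})$. ∎

## 7 Related Work

**Treewidth and Probabilistic Reasoning.** Azzolini et al. (2026) determine the classical complexity of optimal PASP. They encode it in the second-level algebraic model counting of Kiesel et al. (2022), without a treewidth analysis. Monadic second-order queries have linear-size lineages on treelike instances (Amarilli et al. 2016). Projected answer set counting is fixed-parameter tractable (Fichte and Hecher 2019). In both settings, treewidth does not affect the degree of the polynomial.

Numerical conditions are known to change this. W[1]-hardness holds for cardinality constraints in ASP (Pichler et al. 2014) and for path-length queries on probabilistic graphs (Amarilli et al. 2026). Gima (2026) studies optimality predicates in monadic second-order logic. Our results give the order of the degree for every library, and the circuit bounds are unconditional.

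**Valued Constraints.** The polynomial-time classification of valued constraints builds on Kozik and Ochremiak (2015) and Kolmogorov et al. (2017). Greilhuber et al. (2026) determine the optimal base of the exponential in treewidth for deterministic optimization over finite-valued languages with lists. Frank (1982) proved the separation theorem for submodular functions. Theorem 1 characterizes the libraries for which such separation holds, and these include NP-hard ones.

**Borrowed Techniques.** Lemma 1 adapts the idea of lifting a language, used by Kolmogorov et al. (2017). The merging of variables in Lemma 5 follows Cohen et al. (2013). Encoding orderings by positive cycles follows Hecher (2022). The moment equations in Lemma 2 are the argument behind Behrend's sets, which Abboud et al. (2019) applied to Subset Sum. The elimination in Section 6 is an instance of the rank-based approach of Bodlaender et al. (2015).

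## 8 Conclusion

Weak constraints leave the complexity class of inference unchanged, but they provably change the size of compiled lineages. For unary weights on one level, we determined this size for aggregate-free HCF programs and for every finite library with equality and constants. We also gave exact algorithms of the same order.

Two questions remain. For convex libraries that are neither flat nor conservative, we do not know whether deterministic circuits of size $O_k(n^{O(k)})$ exist. Also, our upper bounds cover cautious lineages and cautious MPE, but we have not classified their lower bounds.
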